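# Sequential parameter estimation for polynomial data assimilation models with sparse observations and unknown error distributions

Claude

*Autonomous unpublished manuscript*

Parameter estimates built from ensemble Kalman filter forecasts have been shown to be consistent and asymptotically normal when the forecasts are conditionally unbiased and the ensemble size diverges. This paper constructs a sequential estimator that needs neither condition. We consider a bounded, stationary and ergodic state with polynomial dynamics whose leading part is known. The model and observation errors are independent and centred, with finite moments and otherwise unknown distributions. We assume nondegeneracy, observability and sensitivity conditions on the dynamics, and a rank condition on past observations. Under one further algebraic condition, which generic leading parts satisfy even with a single sensor, the estimator is strongly consistent and asymptotically normal at the square root of the total sample size. Without that condition the same conclusions hold locally, for parameters and error moments outside an algebraic null set. The local result applies to the Runge–Kutta Lorenz'96 system of any dimension observed at twelve adjacent sites.

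**KEYWORDS**
Data assimilation, forecast bias, method of moments, nonlinear system, parameter estimation, partial observation

## 1 | INTRODUCTION

Forecast models of the atmosphere and the ocean contain forcing, damping and mixing coefficients that must be learned from data. The data are noisy and cover only part of the state. Little is usually known about the distribution of the model error. A theory of parameter estimation for data assimilation has to allow for these three features together.

The Kalman filter [1] and the ensemble Kalman filter (EnKF) [2] produce a forecast of each observation, so it is natural to choose the parameter that makes the forecast errors small [3, 4]. Sun, Chen and Qiu [5] made this approach sequential. They cut the record into segments of length $L$ and minimize a weighted forecast loss on each segment. They prove consistency and $\sqrt L$-asymptotic normality without specifying the error distributions.

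Their theorem lets the ensemble size $n$ diverge and assumes that the mean forecast is conditionally unbiased. The EnKF does not in general compute conditional means in a nonlinear model, so this assumption is restrictive. Biased forecasts are left as an open problem in [5].

The statistical literature solves related problems. Likelihood theory applies when the error distributions are parametrically specified [6]. Dedecker, Samson and Taupin [7] obtain asymptotic normality for a scalar nonlinear autoregression with unknown innovations and a known observation error density. Gassiat, Le Corff and Lehéricy [8] allow unknown observation errors and an unknown transition kernel. They observe every coordinate of the chain and prove consistency without a rate. Polynomial regression with measurement error is treated in [9]. We know of no published result giving the parametric rate for nonlinear, sparsely observed state-space models when both error distributions are unknown. The difficulty is that model errors in the hidden coordinates pass through the nonlinear dynamics before they are observed.

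This paper gives such a result for stationary polynomial models with a known leading part, under the conditions of Section 2. The estimator has four properties:

- (i) It requires no assumption on the forecasts or on the ensemble size.
- (ii) It requires no knowledge of the error distributions or their covariances.
- (iii) It is updated from running sums and is asymptotically normal at rate $\sqrt{kL}$ after $k$ segments, even if $L$ is fixed.
- (iv) It has consistent standard errors and a weighting rule that never increases the asymptotic variance.

Theorem 2 is global and needs an additional algebraic condition on the leading part. Theorem 3 drops that condition, but it is local and excludes a null set of parameters and error moments.

We look for polynomials of future observations whose conditional mean vanishes at every value of the present state. They can be estimated by using past observations as instruments. This idea is related to functional differencing [10], subspace identification [11] and the estimation of algebraic sets from moment matrices [12]. Treating error moments as nuisance coefficients is familiar from [9, 13], eliminating hidden variables is standard in structural identifiability [14], and our last step is the generalized method of moments [15]. The new step is to prove that finitely many such polynomials recover the parameter. It rests on two facts. Centred model errors do not affect the highest-degree terms of a conditional mean. Also, these conditional means lie in a space whose dimension grows only like the $p$-th power of the degree, where $p$ is the state dimension.

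Section 2 states the setting and assumptions. Section 3 constructs the estimator and gives its properties. Section 4 checks the assumptions for generic polynomial models and for the Lorenz'96 system, and gives an example in which the estimator of [5] is inconsistent. Section 5 discusses limitations. The proofs are in the supplementary material (SM), which follows the references.

## 2 | PROBLEM SETTING AND BACKGROUND

Let $X_t\in\mathbb R^p$ and $Y_t\in\mathbb R^q$ satisfy

$$X_t=M(X_{t-1},\theta^*)+\eta_t,\qquad Y_t=HX_t+e_t. \tag{1}$$

The matrix $H$ is known and has rank $q\ge1$. The parameter $\theta^*$ is an interior point of a compact set $\Theta\subset\mathbb R^d$.

Theorems 2 and 3 of [5] concern the limit $n,L\to\infty$. They use versions of Assumptions S1–S3 of that paper, and further conditions given in its supplement. Assumption S2 requires the mean ensemble forecast at $\theta^*$ to equal $\mathbb E(X_t\mid Y_{1:t-1})$. We replace it by conditions on the model.

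Throughout, $M$ is polynomial in $(x,\theta)$ and has degree $\delta\ge2$ in $x$. Its homogeneous part of degree $\delta$, written $M_\infty$, does not depend on $\theta$. This is the situation when the advection term is known and the forcing or damping is not. Superscripts denote iteration in $x$, and $\partial M_\infty$ is the Jacobian matrix. The *leading form* of a polynomial is its nonzero homogeneous part of highest degree.

**(C1)** The process $\{X_t\}$ is bounded, stationary and ergodic. The $\eta_t$ are i.i.d. and centred, and $\eta_t$ is independent of $\{X_s:s<t\}$. The $e_t$ are i.i.d., centred and independent of $\{X_t\}$, and have moments of all orders.

**(C2)** We have $\det\partial M_\infty\not\equiv0$. For some $m_0\ge1$, $x$ is a rational function of $(HM_\infty^j(x))_{0\le j\le m_0}$.

**(C3)** For distinct $\theta,\theta'\in\Theta$ and $v\ne0$, the polynomial maps $M(\cdot,\theta)-M(\cdot,\theta')$ and $\partial_\theta M(\cdot,\theta)v$ are nonzero. The leading form $E$ of each satisfies $H(\partial M_\infty)^{-1}E\not\equiv0$.

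Condition C2 is an observability condition. Condition C3 plays the role of Assumption S3 in [5]. When $q=p$, it says only that $\theta\mapsto M(\cdot,\theta)$ and its derivative are injective.

Fix integers $m,D,\ell$, to be chosen below. Let $\mathbf Y_t=(Y_t,\dots,Y_{t+m})$. Let $Z_t$ list the monomials of degree at most $\ell$ in $Y_{t-1},\dots,Y_{t-\ell}$, and let $\varphi(x)$ list the monomials of degree at most $D$ in $x$.

**(C4)** The matrix $\mathbb E\{\varphi(X_t)Z_t'\}$ has full row rank.

This is a finite-dimensional relevance condition for the instruments $Z_t$. Proposition 5 gives sufficient conditions for it. The last condition is used for Theorem 2 but not for Theorem 3.

**(C5)** The equations $HM_\infty^j(x)=0$, $0\le j\le m_0$, have no nonzero solution in $\mathbb C^p$.

For polynomials in $y=(y_0,\dots,y_m)$, give each coordinate of $y_i$ the *weight* $\delta^i$. Leading forms of such polynomials are taken with respect to weight. Let $\mathcal P_j$ be the space of polynomials of weight at most $j$, and let $\psi_j(y)$ list its monomials. We identify a polynomial with its coefficient vector. For $R\in\mathcal P_j$, the function

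$$\Pi R(x)=\mathbb E\{R(\mathbf Y_t)\mid X_t=x\},$$

computed by iterating (1) from $x$, is a polynomial of degree at most $j$. Put $\Gamma_j=\mathbb E\{\psi_j(\mathbf Y_t)Z_t'\}$.

**Lemma 1** *Under C1 and C4, for each $j\le D$, the left null space of $\Gamma_j$ is $\ker\Pi\cap\mathcal P_j$.*

Indeed, $R'\Gamma_j=\mathbb E\{\Pi R(X_t)Z_t'\}$, and by C4 this vanishes only if $\Pi R=0$. Let $K_j$ be the orthogonal projector onto this null space, and let $K=(K_j)_{j\le D}$. Thus $K$ can be estimated without running a filter. It remains to recover $\theta^*$ from $K$.

## 3 | METHODOLOGY

### 3.1 | Sequential objective function

After $k$ segments there are $N=kL-m-\ell$ complete pairs $(\mathbf Y_t,Z_t)$. Let $\hat\Gamma_j$ be the average of $\psi_j(\mathbf Y_t)Z_t'$ over them. Let $\hat K_j$ project onto the orthogonal complement of the left singular vectors of $\hat\Gamma_j$ whose singular values exceed $N^{-1/4}$.

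Section 3.2 constructs a vector of polynomials $\chi(\theta,f,K)$, where $f$ is a finite-dimensional nuisance parameter that may be absent. For a positive definite matrix $W_N$, define

$$L_k(\theta)=\min_f\ \chi(\theta,f,\hat K)'W_N\,\chi(\theta,f,\hat K),\qquad \hat\theta^{(k)}\in\arg\min_{\theta\in\Theta}L_k(\theta). \tag{2}$$

### 3.2 | Estimating equations

Put $m_1=m_0+1$, and define the noise-free output maps

$$\Phi_\theta(x)=(HM^j(x,\theta))_{0\le j\le m_1},\qquad \Phi_\infty(x)=(HM_\infty^j(x))_{0\le j\le m_1}.$$

Let $\mathcal I$ be the ideal of polynomials $R(y_0,\dots,y_{m_1})$ with $R\circ\Phi_\infty=0$. Choose weighted homogeneous generators $P_1,\dots,P_r$. Let $\mathcal F$ be the set of products of between one and $\delta$ generators, with repeats allowed. Let $w_1$ be the largest weight in $\mathcal F$.

**Construction I.** Take $m=m_1$. Set $a_D=\dim\{R\circ\Phi_\infty:R\in\mathcal P_D\}$ and $b_D=\binom{D+p}{p}$. Choose $D$ with

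$$a_D+a_{D-w_1}>b_D. \tag{3}$$

For $f(\xi)=1+\sum_{2\le|\beta|\le\delta}f_\beta\xi^\beta$ on $\mathbb R^q$, write $\gamma=(\theta,f)$ and

$$T_\gamma R=\{f(\partial_0)R\}\circ\Phi_\theta,$$

where $\partial_0$ differentiates in $y_0$. The true value of $f$ has coefficients $f_\beta^*=\mathbb E(e_t^\beta)/\beta!$.

Let $\mathcal T_j(\gamma)$ be the matrix sending $R\in\mathcal P_j$ to the terms of $T_\gamma R$ of degree at least $j-\delta$. Let $\chi$ list the entries of $\mathcal T_j(\gamma)K_j$ for $j\le D$. The model error distribution does not appear in these equations. They are affine in $f$, so the inner problem in (2) is linear least squares.

**Construction II.** Let $\nu$ list the moments of orders $2,\dots,D$ of $\eta_t$ and of $e_t$, with true value $\nu^*$. The matrix of $\Pi$ on $\mathcal P_D$ is polynomial in $(\theta,\nu)$. It therefore defines $\Pi_{\theta,\nu}$ for every real vector $\nu$. Where its rank is maximal, the orthogonal projector $K_D(\theta,\nu)$ onto its kernel is a rational function.

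Eliminate $\nu$ to obtain polynomials $\chi_1,\dots,\chi_d$ with

$$\chi_l\{\theta_l,K_D(\theta,\nu)\}\equiv0,\qquad (\partial_1\chi_l)\{\theta_l,K_D(\theta,\nu)\}\not\equiv0, \tag{4}$$

where $\partial_1$ differentiates in the first argument. The existence of these polynomials is part of Theorem 3. Take $\chi=(\chi_1,\dots,\chi_d)'$ and $\gamma=\theta$. Any other polynomials that vanish identically at $(\theta,K_D(\theta,\nu))$ may be appended to $\chi$.

### 3.3 | Sequential algorithm for parameter estimation

1. (**Initialization**) Compute $\chi$ from $M$ and $H$.
2. (**Moment update**) Add the observations of segment $k$ to the running sums and compute $\hat K$.
3. (**Pilot estimate**) Solve (2) with $W_N=I$.
4. (**Weighted estimate**) Compute $\hat\Omega$ as in Section 3.4. Solve (2) with $W_N=(\hat\Omega+\tau I)^{-1}$ for a fixed $\tau>0$.
5. (**Assimilation**) Run the EnKF on the segment with parameter $\hat\theta^{(k)}$ and any ensemble size. Return to Step 2.

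The memory needed for Steps 2–4 does not grow with $k$. The output of Step 5 does not enter the estimator.

### 3.4 | Theoretical properties

Let $G=\partial_\gamma\chi(\gamma^*,K)$. Let $A_W$ consist of the first $d$ rows of $(G'WG)^{-1}G'W$. With $+$ denoting the pseudo-inverse, put

$$u_{t,j}=-K_j\psi_j(\mathbf Y_t)Z_t'\Gamma_j^+-\{K_j\psi_j(\mathbf Y_t)Z_t'\Gamma_j^+\}'.$$

Let $v_t$ be the derivative of $\chi(\gamma^*,\cdot)$ at $K$ in the direction $(u_{t,j})_{j\le D}$. Define

$$\Omega=\sum_{|h|\le m}\mathbb E(v_0v_h'),\qquad \Sigma_W=A_W\Omega A_W'.$$

All limits below are as $kL\to\infty$ in any manner. We assume that $W_N$ converges almost surely to a positive definite matrix $W$.

**Theorem 2** *Under C2 and C5, inequality (3) holds for all large $D$. Fix such a $D$, assume also C1, C3 and C4, and use Construction I. Then $\hat\theta^{(k)}\to\theta^*$ almost surely, and*

$$\sqrt{kL}\,(\hat\theta^{(k)}-\theta^*)\to\mathcal N_d(0,\Sigma_W)\quad\text{in distribution}. \tag{5}$$

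The degree $D$ depends only on $M_\infty$ and $H$. No error distribution satisfying C1 and C4 is excluded, and no mixing rate is needed.

Condition C5 fails for the Lorenz'96 system as soon as one site is unobserved. The next theorem covers such models.

**Theorem 3** *Assume C2 and C3. There exist $m$, $D$, polynomials satisfying (4), and a proper algebraic subset $\mathcal Z$ of the space of $(\theta,\nu)$, all depending only on $M$ and $H$, with the following property.*

*Suppose C1 and C4 hold and $(\theta^*,\nu^*)\notin\mathcal Z$. Then $\chi(\theta,K)=0$ has finitely many solutions, one of which is $\theta^*$. Restrict (2) to a compact neighbourhood of $\theta^*$ containing no other solution. Then $\hat\theta^{(k)}\to\theta^*$ almost surely and (5) holds.*

To estimate $\Omega$, replace $\gamma^*$ by the pilot estimate, $K$ by $\hat K$, and expectations by sample averages. Replace $\Gamma_j^+$ by the pseudo-inverse of $\hat\Gamma_j$ after discarding singular values at most $N^{-1/4}$. Let $\hat\Omega$ be the positive semidefinite part of the result. Since $v_t$ is linear in $\psi_D(\mathbf Y_t)Z_t'$, only running sums of lagged products are needed.

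**Theorem 4** *Under the conditions of Theorem 2 or Theorem 3, $\hat\Omega$ and the plug-in estimator of $\Sigma_W$ are strongly consistent. For $W_\tau=(\Omega+\tau I)^{-1}$ and every positive definite $W$,*

$$\Sigma_{W_\tau}\preceq\Sigma_I,\qquad \Sigma_{W_\tau}\preceq\Sigma_W+\tau A_WA_W'.$$

Thus Wald intervals are asymptotically valid for each coordinate with positive limiting variance. The first inequality is the counterpart of the comparison between weighted and unweighted losses in Theorem 4 of [5].

To verify C4, we use observability of the full noise-free model.

**(O)** $x$ is a rational function of $(HM^j(x,\theta^*))_{0\le j\le m_0}$.

**Proposition 5** *Assume C1 and C2, and fix $D$. Condition C4 holds for all large $\ell$ in either of the following cases.*

*(a) $q=p$, and the law of $\eta_t$ is not carried by an algebraic hypersurface.*

*(b) Condition O holds, and $X_t$ lies in a compact set $\mathcal X$ with $M(\mathcal X,\theta^*)+\mathcal B\subset\mathcal X$ for a closed ball $\mathcal B$ centred at zero. The law of $\eta_t$ belongs to a certain open dense subset of the centred laws on $\mathcal B$, in the weak topology.*

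*For $\theta^*$ and observation error moments outside a Lebesgue null set, the subset in (b) can be chosen so that also $(\theta^*,\nu^*)\notin\mathcal Z$.*

## 4 | MODEL STUDIES

### 4.1 | Generic polynomial models with one sensor

**Proposition 6** *Conditions C2 and C5 imply O. Moreover, let $H=(1,0,\dots,0)$, and let $M_\infty$ lie outside a certain proper algebraic subset of the homogeneous maps of degree $\delta$. Then C2 and C5 hold. A homogeneous $E$ of degree less than $\delta$ satisfies $H(\partial M_\infty)^{-1}E\equiv0$ only if $E=(\partial M_\infty)\zeta$ for a constant $\zeta\in\ker H$.*

The exceptional $E$ are the leading changes caused by translating the hidden coordinates, which no observation can detect. Once that translation is fixed by a linear normalization of the terms of degree $\delta-1$, C3 holds with all remaining lower-order coefficients unknown. Under C1 and C4, Theorem 2 then estimates all of them from one noisy coordinate. This is a statistical analogue of reconstruction from a single generic observable [16].

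### 4.2 | The Lorenz'96 model

The Lorenz'96 vector field [17] is $B(x)-x+\theta\mathbf 1$, where $B_j(x)=(x_{j+1}-x_{j-2})x_{j-1}$ and indices are taken modulo $p\ge4$. Let $M$ be one step of size $h>0$ of either the Euler scheme ($\varrho=1$) or the classical fourth-order Runge–Kutta scheme ($\varrho=4$). The latter is the scheme used in [5].

**Proposition 7** *Suppose $H$ selects a set of sites containing $\min(3\varrho,p)$ adjacent ones. Then C2, C3 and O hold.*

Theorem 3 and Proposition 5 therefore apply with twelve adjacent sensors for the Runge–Kutta scheme, or three for the Euler scheme, however large $p$ is.

Condition C1 can be met. Since $x'B(x)=0$, on bounded sets we have $\|M(x,\theta)\|^2\le(1-h)\|x\|^2+hp\theta^2+O(h^2)$. For small $h$, a large ball is thus mapped into its interior. Sufficiently small bounded model errors then admit a bounded, stationary and ergodic solution.

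### 4.3 | A model with biased forecasts

Let $p=q=H=1$, $M(x,\theta)=\theta+x^2/4$, $\Theta=[-1/2,1/2]$ and $\theta^*=0$. Let $\eta_t$ be uniform on $[-1/2,1/2]$ and let $e_t$ be standard normal. The model is a contraction on $[-1,1]$ and has a stationary ergodic solution there. To prevent ensemble members from diverging, let the filter use $\theta+\min(x^2,1)/4$, which agrees with $M$ on $[-1,1]$.

**Proposition 8** *Consider the estimator in equations (6)–(8) of [5], with forecasts formed as specified there, without added model noise. For each fixed segment and any ensemble sizes $n=n(L)\ge2$, it converges in probability to $\operatorname{Var}(X_t)/4\ge1/48$ as $L\to\infty$.*

That estimator is therefore inconsistent here, even if $n\to\infty$. Conditions C1–C3 and C5 hold, and C4 follows from Proposition 5(a), so Theorem 2 applies.

## 5 | CONCLUSION AND DISCUSSION

For the polynomial models considered here, consistency and asymptotic normality do not require unbiased forecasts or a growing ensemble. They remain attainable with very few sensors and with both error distributions unknown.

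Our assumptions and those of [5] are not nested. That paper allows time-varying, nonpolynomial operators. We require stationarity, bounded model errors, a known leading part and C2–C4. For the partially observed Lorenz'96 system our conclusion is local and generic, and we have not shown that the finite solution set in Theorem 3 is a single point. The degrees supplied by the proofs are very large. The results concern exact minimizers at fixed $p$, and we make no claim about finite-sample performance or semiparametric efficiency. Finding low-degree equations for particular models is the natural next problem.

## references

[1] Kalman RE. A new approach to linear filtering and prediction problems. Journal of Basic Engineering 1960;82:35–45.

[2] Evensen G. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. Journal of Geophysical Research 1994;99:10143–10162.

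[3] Ahn KW, Chan KS. Approximate conditional least squares estimation of a nonlinear state-space model via an unscented Kalman filter. Computational Statistics and Data Analysis 2014;69.

[4] Lunderman S, Morzfeld M, Posselt DJ. Using global Bayesian optimization in ensemble data assimilation: parameter estimation, tuning localization and inflation, or all of the above. Tellus A 2021;73:1–16.

[5] Sun Y, Chen SX, Qiu Y. Sequential machine learning for data assimilation with parameter estimation via hierarchical Bayesian optimization. Manuscript.

[6] Douc R, Moulines E, Rydén T. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. Annals of Statistics 2004;32:2254–2304.

[7] Dedecker J, Samson A, Taupin ML. Estimation in autoregressive model with measurement error. arXiv:1105.1310.

[8] Gassiat E, Le Corff S, Lehéricy L. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. arXiv:1902.01070.

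[9] Hausman JA, Newey WK, Ichimura H, Powell JL. Identification and estimation of polynomial errors-in-variables models. Journal of Econometrics 1991;50:273–295.

[10] Bonhomme S. Functional differencing. Econometrica 2012;80:1337–1385.

[11] Van Overschee P, De Moor B. Subspace Identification for Linear Systems. Kluwer; 1996.

[12] González-Sanz A, Mordant G, Samperio Á, Sen B. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.

[13] Evdokimov KS, Zeleneev A. Simple estimation of semiparametric models with measurement errors. cemmap working paper CWP02/25; 2025.

[14] Ljung L, Glad T. On global identifiability for arbitrary model parametrizations. Automatica 1994;30:265–276.

[15] Hansen LP. Large sample properties of generalized method of moments estimators. Econometrica 1982;50:1029–1054.

[16] Takens F. Detecting strange attractors in turbulence. Lecture Notes in Mathematics 1981;898:366–381.

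[17] Lorenz EN. Predictability: a problem partly solved. Proceedings of the ECMWF Seminar on Predictability 1996;1:1–18.

[18] Eisenbud D. Commutative Algebra with a View Toward Algebraic Geometry. Springer; 1995.

[19] Gordin MI. The central limit theorem for stationary processes. Soviet Mathematics Doklady 1969;10:1174–1176.

[20] Billingsley P. The Lindeberg–Lévy theorem for martingales. Proceedings of the American Mathematical Society 1961;12:788–792.

## SUPPLEMENTARY MATERIAL

We use two forms of the Jacobian criterion in characteristic zero [18, Chapter 16].

- The transcendence degree of a family of rational functions equals the rank of its Jacobian matrix.
- The gradients of generators of a prime ideal of dimension $p$ in $s$ variables have rank $s-p$ over the fraction field of the quotient.

We write $R_\infty$ for the leading form of $R$, and set $\deg0=-\infty$. By C2, composition with $M_\infty$ or with $M(\cdot,\theta)$ sends nonzero polynomials to nonzero polynomials.

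### SM.1 | Calculations at leading order

Start (1) at $X_0=x$. Give $x$ weight one, and give $\eta_i$ and $e_i$ weight $\delta^i$. Then $Y_i$ is a polynomial of weight at most $\delta^i$ in these variables.

Let $R\in\mathcal P_j$ depend on $y_0,\dots,y_{m_1}$, and expand $R(\mathbf Y_0)$. A monomial containing a model error has degree at most $j-\delta$ in $x$. Suppose a monomial with nonzero mean contains $\eta_i$ or $e_i$ for some $i\ge1$. Since the errors are centred and independent, it contains that vector to degree at least two, so its degree in $x$ is at most $j-2\delta$. Taylor expansion in $e_0$ now gives

$$\deg(\Pi_{\theta,\nu}R-T_{\theta,f}R)<j-\delta, \tag{6}$$

where $f_\beta$ is the $\beta$-th observation error moment in $\nu$ divided by $\beta!$. This is an algebraic statement, valid for every real $\nu$.

**Lemma 9** *Assume C2 and C3. Let $\Delta$ be either $T_\gamma-T_{\gamma'}$ with $\gamma\ne\gamma'$, or a derivative of $T_\gamma$ in a nonzero direction, with parameters in $\Theta$. There is $P\in\mathcal F$ with the following property. If $R$ has weight $j$ and $R_\infty=gP$ with $g\circ\Phi_\infty\ne0$, then $\deg\Delta R\ge j-\delta$.*

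*Proof.* We treat a difference. The computation for a derivative is the same, with differences replaced by derivatives.

Let $E$ be the leading form of $M_\theta-M_{\theta'}$, where $M_\theta=M(\cdot,\theta)$, and put $\kappa_1=\delta-\deg E\in\{1,\dots,\delta\}$. Let $a$ be the lowest-degree homogeneous part of $f-f'$, and put $\kappa_2=\deg a\in\{2,\dots,\delta\}$. Set $\kappa_i=\infty$ if the corresponding difference is zero. Let $\kappa=\min(\kappa_1,\kappa_2)\le\delta$.

Write $\Psi=(HM_\infty^i)_{0\le i\le m_0}$, so that $\Phi_\infty(x)=(Hx,\Psi(M_\infty x))$. If $\theta\ne\theta'$, then for $i\ge1$,

$$M_\theta^{i+1}-M_{\theta'}^{i+1}=(M_{\theta'}\circ M_\theta^i-M_{\theta'}\circ M_{\theta'}^i)+(M_\theta-M_{\theta'})\circ M_\theta^i.$$

The last term has degree at most $\delta^{i+1}-\kappa_1\delta^i<\delta^{i+1}-\kappa_1$. By induction, block $i$ of $\Phi_\theta-\Phi_{\theta'}$ has degree at most $\delta^i-\kappa_1$. The parts of these degrees form the vector $V=(0,\partial\Psi(M_\infty x)E)$. Hence $\deg\Delta R\le j-\kappa$, and the part of degree $j-\kappa$ is

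$$1_{\{\kappa=\kappa_1\}}\nabla R_\infty(\Phi_\infty)'V+1_{\{\kappa=\kappa_2\}}\{a(\partial_0)R_\infty\}(\Phi_\infty). \tag{7}$$

Work over the field $\mathbb R(x)$. By C2, $\partial\Psi(M_\infty x)$ has rank $p$ and $\partial M_\infty$ is invertible. By the Jacobian criterion, the vectors annihilated by all $\nabla P_i(\Phi_\infty)$ form the column space of $\partial\Phi_\infty$. A vector $(z,\partial\Psi(M_\infty x)E_1)$ belongs to that space exactly when $z=H(\partial M_\infty)^{-1}E_1$.

Suppose $\kappa_1<\kappa_2$. By C3, $V$ is not in the column space. Choose $P=P_i$ with $\nabla P_i(\Phi_\infty)'V\ne0$. Then (7) equals $g(\Phi_\infty)\nabla P_i(\Phi_\infty)'V\ne0$.

Suppose $\kappa_2\le\kappa_1$. No vector $(z,0)$ with $z\ne0$ is in the column space. The vectors $\partial_0P_i(\Phi_\infty)$ therefore span $\mathbb R(x)^q$. Take $P=P_{i_1}\cdots P_{i_\kappa}$. Since $\kappa\ge2$, the first term of (7) vanishes. The second equals

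$$\kappa!\,g(\Phi_\infty)\,\tilde a\{\partial_0P_{i_1}(\Phi_\infty),\dots,\partial_0P_{i_\kappa}(\Phi_\infty)\},$$

where $\tilde a$ is the symmetric multilinear form of $a$. This is nonzero for some choice of indices. ∎

We also record a consequence of C2. There is a weighted homogeneous polynomial $\omega$, of some weight $w_\omega$, with $\omega\circ\Phi_\infty\ne0$ and

$$\omega(\Phi_\infty)\,x_i\in\mathbb R[\Phi_\infty],\qquad i=1,\dots,p. \tag{8}$$

To see this, take a common denominator in C2. Then pass to a homogeneous component, using that the algebra $\mathbb R[\Phi_\infty]$ is graded.

### SM.2 | Identification in Construction I

**Lemma 10** *Under C2 and C5, (3) holds for all large $D$. Under C1–C3 and (3), $\gamma^*$ is the only zero of $\chi(\cdot,K)$ with $\theta\in\Theta$. Moreover, $\partial_\gamma\chi(\gamma,K)$ is injective at every $\gamma$ with $\theta\in\Theta$.*

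*Proof.* By C5 and the Nullstellensatz, the components of $\Phi_\infty$ generate an ideal containing every monomial of degree at least some $j_0$. Induction on degree shows that the monomials of degree less than $j_0$ generate $\mathbb R[x]$ as a module over $\mathbb R[\Phi_\infty]$. By (8), $\omega(\Phi_\infty)^{j_0}\mathbb R[x]\subset\mathbb R[\Phi_\infty]$. Therefore $b_{D-j_0w_\omega}\le a_D\le b_D$. So $a_D/b_D\to1$, which proves the first claim.

Let $\mathcal N$ be the span of the leading forms of elements of $\ker\Pi\cap\mathcal P_D$. It is graded and has the same dimension as that kernel, which is at least $\dim\mathcal P_D-b_D$. If $R$ has weight $j$, the part of $\Pi R$ of degree $j$ is $R_\infty\circ\Phi_\infty$. Hence $\mathcal N\subset\mathcal I\cap\mathcal P_D$, with codimension at most $b_D-a_D$.

Fix $P\in\mathcal F$. Let $\mathcal C$ be a graded complement of $\mathcal I\cap\mathcal P_{D-w_1}$ in $\mathcal P_{D-w_1}$. Then $P\mathcal C$ is a graded subspace of $\mathcal I\cap\mathcal P_D$ of dimension $a_{D-w_1}$. By (3), it meets $\mathcal N$ in a nonzero homogeneous element. Thus some $R\in\ker\Pi$, of weight $j\le D$, has leading form $gP$ with $g\circ\Phi_\infty\ne0$.

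By (6), $\mathcal T_j(\gamma^*)K_j=0$ for every $j$, so $\gamma^*$ is a zero. Given $\gamma\ne\gamma^*$, take $P$ from Lemma 9 and the corresponding $R$. Then $\mathcal T_j(\gamma)R\ne0$, so $\gamma$ is not a zero. The derivative version of Lemma 9 gives injectivity in the same way. ∎

### SM.3 | Identification in Construction II

Without C5, the ratio $a_D/b_D$ may be small and the preceding count fails. We compensate by multiplying copies of one polynomial over disjoint blocks of time.

**Lemma 11** *Under C2 and C3, there are $m$ and $D$ with the following property. Let $s\mapsto(\theta(s),\nu(s))$, $|s|<1$, be a real-analytic curve on which $\theta(s)\in\Theta$ is not constant. Then the kernel of $\Pi_s=\Pi_{\theta(s),\nu(s)}$ on $\mathcal P_D$ is not constant.*

*Proof. Step 1: choice of $m$ and $D$.* By C2, there are $p$ coordinates among $y_0,\dots,y_{m_1}$ whose images under $\Phi_\infty$ are algebraically independent. Let $\mathcal C_j$ be the polynomials of weight at most $j$ in these coordinates. Every nonzero $g\in\mathcal C_j$ has $g_\infty\circ\Phi_\infty\ne0$. Also $\dim\mathcal C_j\ge c_0j^p$ for some $c_0>0$ and all large $j$.

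Choose $J$ with $(J+1)c_0>1/p!$. Put

$$t_i=i(m_1+1),\quad m=t_J+m_1,\quad w_2=w_1(1+w_\omega)^\delta,\quad w_3=w_2\sum_{i=1}^J\delta^{t_i}.$$

Choose $D>w_3$ so large that

$$(J+1)\dim\mathcal C_{D-w_3}>b_D. \tag{9}$$

*Step 2: a polynomial that varies along the curve.* Let $\gamma(s)$ consist of $\theta(s)$ and the polynomial $f_s$ determined by $\nu(s)$. Choose $s_1$ with $\theta(s_1)\ne\theta(0)$. Let $P\in\mathcal F$ be given by Lemma 9 for $T_{\gamma(s_1)}-T_{\gamma(0)}$.

Start with $\tilde R=P$, and let $w$ denote its current weight. Initially $\deg(\tilde R\circ\Phi_{\theta(0)})<w$. Suppose this degree is $w-i$ with $1\le i\le\delta$, and let $F$ be the leading form. By (8), $\omega(\Phi_\infty)^wF=S\circ\Phi_\infty$ for a homogeneous $S$ of weight $w(1+w_\omega)-i$. Replace $\tilde R$ by $\omega^w\tilde R-S$. This multiplies its leading form by $\omega^w$ and increases the gap between its weight and the degree of $\tilde R\circ\Phi_{\theta(0)}$.

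After at most $\delta$ replacements, the gap exceeds $\delta$ and $w\le w_2$. Put $R=f_0(\partial_0)^{-1}\tilde R$. The inverse exists on polynomials and preserves leading forms. By (6) and Lemma 9,

$$\deg\Pi_0R<w-\delta\le\deg\Pi_{s_1}R.$$

Let $\kappa\le\delta$ be the smallest integer for which the part $h_s$ of $\Pi_sR$ of degree $w-\kappa$ is not identically zero in $s$. Since $h_0=0$, we have $h_s=s^o\{\bar h+O(s)\}$ for an integer $o\ge1$ and a nonzero polynomial $\bar h$.

*Step 3: products over disjoint blocks.* Let $R_i$ be $R$ evaluated at $(y_{t_i},\dots,y_{t_i+m_1})$. Let $g\in\mathcal C_{D-w_3}$ be nonzero, of weight $w_g$. We claim that, for $0\le j\le J$, the polynomial $\Pi_s(gR_1\cdots R_j)$ has degree at most

$$D(g,j)=w_g+(w-\kappa)\sum_{i=1}^j\delta^{t_i},$$

and that its part of this degree is

$$g_\infty(\Phi_\infty(x))\prod_{i=1}^jh_s(M_\infty^{t_i}x). \tag{10}$$

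First average over the observation errors. This operation factorizes because the blocks are disjoint. Block $i\ge1$ then contributes a polynomial in $z=X_{t_i}$ and in $\eta_{t_i+1},\dots,\eta_{t_i+m_1}$.

By SM.1, the terms of this polynomial that contain model errors have degree at most $w-\delta\le w-\kappa$ in $z$. Its other terms agree with $\Pi_sR$ in degrees above $w-2\delta$. Its degree in $z$ is therefore at most $w-\kappa$, and the part of that degree has mean $h_s(z)$.

Now substitute $X_{t_i}=M_\infty^{t_i}x+(\text{terms of lower degree in }x)$. At degree $(w-\kappa)\delta^{t_i}$ in $x$, block $i$ involves only its own model errors. Block zero has leading part $g_\infty\circ\Phi_\infty$, which involves no errors. The mean of the product of these parts factorizes, which proves (10).

*Step 4: the count.* By (9), there are $g_0,\dots,g_J\in\mathcal C_{D-w_3}$, not all zero, such that

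$$S=\sum_{j=0}^Jg_jR_1\cdots R_j\in\mathcal P_D$$

satisfies $\Pi_0S=0$. Consider the largest $D(g_j,j)$ among the nonzero $g_j$. The part of $\Pi_sS$ of that degree is a nonempty sum of expressions (10) with distinct values of $j$. The $j$-th expression vanishes at $s=0$ to order exactly $jo$. These orders are distinct, so the sum is not identically zero. Hence $\Pi_sS\ne0$ for some $s$. ∎

We now prove the algebraic assertions of Theorem 3. Suppose $\theta_l$ were transcendental over the field generated by the entries of $K_D(\theta,\nu)$. By the Jacobian criterion, on a nonempty Zariski open set, $dK_D$ has constant rank and $d\theta_l$ is not in the span of its entries. Choose a real point of this set at which $\Pi_{\theta,\nu}$ has maximal rank and $\theta$ is interior to $\Theta$. The analytic constant rank theorem gives a curve through it on which $K_D$ is constant and $\theta_l$ is not. This contradicts Lemma 11.

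Thus $\theta_l$ is algebraic over that field. Clear denominators in its minimal polynomial to obtain $\chi_l$. The derivative has lower degree and a nonzero leading coefficient, so minimality gives the second part of (4).

Let $\mathcal Z$ be the union of the set where $\Pi_{\theta,\nu}$ has less than maximal rank and the zero sets of the numerators of the $d$ derivatives in (4). Outside $\mathcal Z$, each $\chi_l(\cdot,K_D)$ is a nonzero polynomial with a simple root at $\theta_l^*$. So $\chi(\cdot,K)$ has finitely many zeros, and $G$ is injective.

### SM.4 | Proofs of Theorems 2–4

*Step 1: the moment matrix.* Let $\mathcal G_t=\sigma(X_s,\,s\le t;\ e_s,\,s<t)$. Define

$$r_t=[\psi_D(\mathbf Y_t)-\mathbb E\{\psi_D(\mathbf Y_t)\mid\mathcal G_t\}]Z_t',\qquad \bar r_N=N^{-1}\sum_tr_t.$$

The sequence $r_t$ is stationary, ergodic and square integrable. It satisfies $\mathbb E(r_t\mid\mathcal G_t)=0$, and $r_t$ is $\mathcal G_{t+m+1}$-measurable.

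Along each residue class modulo $m+1$, it is a martingale difference sequence. Thus $\sum_tt^{-5/8}r_t$ converges almost surely. Kronecker's lemma gives $\bar r_N=o(N^{-3/8})$ almost surely.

Following [19], put

$$d_t=\sum_{i=0}^m\{\mathbb E(r_{t-i}\mid\mathcal G_{t+1})-\mathbb E(r_{t-i}\mid\mathcal G_t)\}.$$

These are stationary ergodic martingale differences, and $\sum_{t\le N}(r_t-d_t)$ is bounded in $L^2$. Normalized sums of square integrable, stationary ergodic martingale differences are asymptotically normal [20]. Hence $\sqrt N\operatorname{vec}\bar r_N$ has a centred normal limit with covariance $\sum_{|h|\le m}\mathbb E(\operatorname{vec}r_0\operatorname{vec}r_h')$.

*Step 2: the projectors.* Let $\bar r_{N,j}$ consist of the rows of $\bar r_N$ belonging to $\mathcal P_j$, and put $\Gamma_{N,j}=\hat\Gamma_j-\bar r_{N,j}$. For $R\in\mathcal P_j$,

$$R'\Gamma_{N,j}=N^{-1}\sum_t\Pi R(X_t)Z_t'.$$

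By ergodicity and C4, almost surely $\Gamma_{N,j}\to\Gamma_j$, and the two matrices have the same left null space for all large $N$. The singular values of $\hat\Gamma_j$ therefore either have positive limits or are $o(N^{-3/8})$. So the threshold $N^{-1/4}$ eventually selects the correct rank.

The projector associated with the small singular values is a smooth function of the matrix near $\Gamma_j$. Its derivative at $\Gamma_j$ in a direction $U$ is $-K_jU\Gamma_j^+-(K_jU\Gamma_j^+)'$. This function equals $K_j$ at $\Gamma_{N,j}$ and $\hat K_j$ at $\hat\Gamma_j$. Also $K_j\mathbb E\{\psi_j(\mathbf Y_t)\mid\mathcal G_t\}=0$. Thus, almost surely,

$$\hat K_j-K_j=N^{-1}\sum_tu_{t,j}+o(\|\bar r_N\|),$$

and $u_{t,j}$ is a fixed linear function of $r_t$. It follows that $\hat K\to K$ almost surely, and that $\sqrt N\,\chi(\gamma^*,\hat K)\to\mathcal N(0,\Omega)$ in distribution.

*Step 3: the estimator.* In Construction I, Lemma 10 shows that the linear part of $f\mapsto\chi(\theta,f,K)$ is injective for every $\theta\in\Theta$. By compactness this holds uniformly in $\theta$ and for projectors near $K$. Hence a minimizer $\hat\gamma$ exists for large $N$ and stays bounded. In Construction II this follows directly from compactness.

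Comparison with the loss at $\gamma^*$ gives $\chi(\hat\gamma,\hat K)\to0$ almost surely. By SM.2 or SM.3, $\gamma^*$ is the only possible limit point, so $\hat\gamma\to\gamma^*$.

Eventually $\hat\gamma$ is interior, and $\partial_\gamma\chi(\hat\gamma,\hat K)'W_N\chi(\hat\gamma,\hat K)=0$. Expand the last factor about $\gamma^*$ and use the injectivity of $G$. This gives

$$\sqrt N(\hat\theta^{(k)}-\theta^*)=-A_W\sqrt N\,\chi(\gamma^*,\hat K)+o_P(1).$$

Since $N/(kL)\to1$, Theorems 2 and 3 follow.

*Step 4: variance and weighting.* The truncated pseudo-inverses converge because the selected ranks are eventually correct. The lagged sample moments converge by ergodicity. This proves the consistency claims in Theorem 4.

Every $A_W$ satisfies $A_WG=(I_d,0)$, where the zero block is absent in Construction II. By the Gauss–Markov theorem, among matrices $A$ with this property, $A_{W_\tau}$ minimizes $A(\Omega+\tau I)A'$ and $A_I$ minimizes $AA'$ in the positive semidefinite order. Hence

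$$\Sigma_{W_\tau}\preceq\Sigma_W+\tau(A_WA_W'-A_{W_\tau}A_{W_\tau}').$$

Taking $W=I$ gives the first inequality. Dropping the last term gives the second. ∎

### SM.5 | Proofs of Propositions 5–8

*Proof of Proposition 5.* Write $U_t=HX_t$ and $M=M(\cdot,\theta^*)$. Averaging $Z_t$ over the observation errors gives an invertible triangular transformation of the same monomials in $U_{t-1},\dots,U_{t-\ell}$.

The spaces of polynomials $F$ of degree at most $D$ with $\mathbb E\{F(X_t)Z_t\}=0$ decrease with $\ell$, so they stabilize. Since $U_t$ is bounded, the Weierstrass theorem shows that it suffices to prove

$$\mathbb E\{F(X_t)\mid U_s,\ s<t\}=0\quad\Longrightarrow\quad F=0. \tag{11}$$

If $F\ne0$, then $\tilde F(x)=\mathbb EF(M(x)+\eta_t)$ is nonzero, because its leading form is $F_\infty\circ M_\infty$. The left side of (11) gives $\mathbb E\{\tilde F(X_t)\mid U_s,\ s\le t\}=0$.

In case (a), this says that $\tilde F(X_t)=0$ almost surely. Conditioning on $X_{t-1}$ shows that a translate of $\tilde F$ vanishes almost surely at $\eta_t$, a contradiction.

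For (b), call a law *bad* if (11) fails for some stationary solution in $\mathcal X$. The bad laws form a closed set. Indeed, along a convergent sequence of bad laws, pass to convergent subsequences of the stationary distributions and of the normalized polynomials $F$. Stationarity and all the polynomial moment identities pass to the limit.

It remains to find a dense set of laws that are not bad. Suppose $\eta_t$ equals zero with probability $\sigma\in(0,1)$, and otherwise is drawn from a centred density on $\mathcal B$. Such laws are dense. Since $\det\partial M\not\equiv0$, the map $M$ preserves absolute continuity. The singular mass of a stationary distribution is thus at most $\sigma$ times itself, so $X_t$ has a density.

Let $\Lambda$ be the rational inverse in O, and put $\hat x=\Lambda(U_0,\dots,U_{m_0})$. Let $A=\{\eta_1=\dots=\eta_{2m_0}=0\}$. Let $A'$ be the observable event on which the following expressions are defined and

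$$U_j=HM^j(\hat x)\quad(0\le j\le2m_0),\qquad \Lambda(U_{m_0},\dots,U_{2m_0})=M^{m_0}(\hat x).$$

Clearly $A\subset A'$ almost surely. For the converse there are two cases.

- Some $\eta_j$ with $m_0<j\le2m_0$ is drawn from the density. Then $U_j=HM^j(\hat x)$ has conditional probability zero.
- None of these is, but some $\eta_j$ with $1\le j\le m_0$ is. Then $X_{m_0}$ has a density given $X_0$, and it equals $\Lambda(U_{m_0},\dots,U_{2m_0})$ almost surely. The event $A'$ would put it in the null set $M^{m_0}(\{x:Hx=U_0\})$.

Thus $A=A'$ almost surely, and on $A$ the observations determine $X_{2m_0}=M^{2m_0}(X_0)$. The left side of (11) then forces $\tilde F(M^{2m_0}(X_0))=0$ on $A$. Since $X_0$ has a density and is independent of $A$, we get $\tilde F\circ M^{2m_0}=0$, a contradiction.

Finally, $\mathcal Z$ lies in the zero set of a nonzero polynomial. For almost every choice of $\theta^*$ and of the observation error moments, this polynomial is nonzero as a function of the model error moments. The moment vectors of centred laws on $\mathcal B$ have nonempty interior, so it is nonzero at some such law. Mixing with that law shows that its nonvanishing set is dense, and this set is also open. Intersect it with the set just constructed. ∎

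*Proof of Proposition 6.* Work over $\mathbb C$. In characteristic zero, a generically injective polynomial map has a rational inverse, which is real if the map is real.

Suppose $\Psi=(HM_\infty^j)_{j\le m_0}$ satisfies C2 and C5. Choose $x_0$ whose fibre is $\{x_0\}$ and at which $\partial\Psi$ is injective. Consider maps with nearby coefficients whose $j$-th block has degree at most $\delta^j$. By C5 they are uniformly proper. They are also injective on a fixed neighbourhood of $x_0$. By compactness, they have one-point fibres through all points of a smaller neighbourhood, so they are generically injective.

Apply this to $(\lambda^{-\delta^j}HM^j(\lambda x,\theta^*))_{j\le m_0}$ for large $\lambda$. This proves O.

The same argument shows that C2 and C5 together are open conditions on $M_\infty$. They are also constructible conditions, so they hold generically as soon as they hold in one example. The case $p=1$ is immediate. For $p\ge2$, take

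$$M_\infty(x)=\big(x_2^\delta,\dots,x_p^\delta,(x_1+\dots+x_p)^\delta\big).$$

Its Jacobian determinant is not identically zero. Its outputs are $x_{j+1}^{\delta^j}$ for $0\le j<p$, followed by $(x_1+\dots+x_p)^{\delta^p}$. The first $p$ outputs give C5. They also determine $x_1$, and determine the other coordinates up to roots of unity. For generic $x$, the last output excludes every nontrivial choice of these roots. So C2 holds with $m_0=p$.

In this example,

$$\delta\,H(\partial M_\infty)^{-1}E=\frac{E_p}{(x_1+\dots+x_p)^{\delta-1}}-\sum_{i<p}\frac{E_i}{x_{i+1}^{\delta-1}}.$$

The denominators are pairwise coprime. If the expression vanishes, each numerator is therefore divisible by its denominator. When $\deg E<\delta$, this forces $E=(\partial M_\infty)\zeta$ with a constant $\zeta\in\ker H$.

Hence the linear map $E\mapsto H\operatorname{adj}(\partial M_\infty)E$, on polynomials of degree less than $\delta$, has nullity $p-1$ in the example. Whenever $\det\partial M_\infty\not\equiv0$, its kernel contains the $(p-1)$-dimensional space just described. Semicontinuity of rank gives equality generically. ∎

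*Proof of Proposition 7.* Evaluate $\partial B$ at $x_j=z^j$, where $z=e^{2\pi\mathrm i/p}$. For $u^p=1$, it sends $(z^ju^j)_j$ to

$$z^{-3}u^{-2}(z^3u^3+z^3u-u-1)\,(z^{2j}u^j)_j.$$

Two pairs of unit complex numbers with the same nonzero sum coincide as unordered pairs. So if $u\ne-1$ and the multiplier vanishes, then $\{z^3u^3,z^3u\}=\{u,1\}$. This forces $z^3=1$, which is false for $p\ge4$. If $u=-1$, the bracket equals $-2z^3\ne0$. Thus $\partial B$ is invertible at this point.

Taking $u=z^{-2}$ shows that $(\partial B)^{-1}\mathbf 1$ is a nonzero multiple of $(z^{-j})_j$ there. No coordinate of $(\partial B)^{-1}\mathbf 1$ therefore vanishes identically.

For either scheme, $M_\infty=cB^\varrho$ with $c\ne0$, so $\det\partial M_\infty\not\equiv0$. A change of $\theta$ enters the first stage at two degrees below its leading form. Its direct entry into later stages is further below their leading forms. The leading form in C3 is thus a nonzero multiple of $\partial(B^{\varrho-1})(B(x))\mathbf 1$. Hence $(\partial M_\infty)^{-1}E$ is a nonzero multiple of $(\partial B)^{-1}\mathbf 1$, and C3 follows.

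For observability we may assume $p>3\varrho$. Induction over the stages gives

$$M_j(x,\theta)=\alpha_j x_{j+\varrho}+\beta_j,$$

where $\alpha_j$ and $\beta_j$ are polynomials in $x_{j-2\varrho},\dots,x_{j+\varrho-1}$ and $\theta$. Here $\alpha_j$ is a nonzero constant times a product of coordinates of the stage arguments. Their leading forms are nonzero multiples of coordinates of iterates of $B$, so $\alpha_j\not\equiv0$.

Consequently, $3\varrho$ adjacent coordinates of $x$ and of $M(x,\theta)$ determine the next coordinate of $x$ rationally. Apply this to each iterate of $x$, and repeat around the circle. The denominators stay nonzero because $\det\partial M\not\equiv0$. This proves O with $m_0=p-3\varrho$. The same argument applied to $cB^\varrho$ proves C2. ∎

*Proof of Proposition 8.* Let $s_t$ be the sample standard deviation of the forecast ensemble in the preliminary run on the segment. Then $s_t\le1$, and the gain is $g_t=s_t^2/(1+s_t^2)\le s_t/2$.

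The filter's model map is $1/2$-Lipschitz. Hence $s_{t+1}\le(s_t+g_ts_t^e)/2$, where $s_t^e$ is the sample standard deviation of the observation perturbations. It is independent of $s_t$ and has mean at most one. Thus $\mathbb Es_{t+1}\le\frac34\mathbb Es_t$, uniformly in $n$.

Let $x(\theta)$ be the fixed point of the model map. For the runs with these frozen gains, put $\Delta_t=\sup_\theta n^{-1}\sum_j|X^f_{t,j}(\theta)-x(\theta)|$. All forecasts lie in $[-1,1]$, so

$$\Delta_{t+1}\le\tfrac12\Delta_t+\tfrac12g_t\Big(|Y_t|+1+n^{-1}\sum_j|e_{t,j}|\Big).$$

By the Cauchy–Schwarz inequality, $\mathbb E\Delta_t$ decays geometrically. The weights $(1+s_t^2)^{-1}$ tend to one in mean. The loss divided by $L$ therefore converges in probability, uniformly in $\theta$, to $\mathbb E\{Y_t-x(\theta)\}^2$.

The function $x(\theta)$ is continuous and strictly increasing, so the unique minimizer solves $x(\theta)=\mathbb EX_t$. Stationarity gives $\mathbb EX_t=\mathbb EX_t^2/4$. The minimizer is therefore

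$$\theta=\mathbb EX_t-(\mathbb EX_t)^2/4=\operatorname{Var}(X_t)/4.$$

It lies in $\Theta$ because $|X_t|\le1$. It is at least $\operatorname{Var}(\eta_t)/4=1/48$. ∎
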